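# THE EXACT COST OF LINEARITY IN THE ESTIMATION OF CONTINUOUS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Estimating each value of a continuous function by an optimal linear algorithm may produce a discontinuous result. We determine how much accuracy a linear algorithm must give up to produce a continuous one. Let $1<p<\infty$ and let $B\ne\{0\}$ be a separable real Banach space. For exact information on the unit ball of $L_p([0,1];B)$, the worst loss equals the $L_p$ norm of the $B$-valued martingale transforms with coefficients 0 and 1. It is therefore finite if and only if $B$ is a UMD space, and for scalar $L_p$ it is Choi's constant.

If Lebesgue measure is replaced by a nonseparable finite measure, or if the spaces of continuous functions are replaced by arbitrary isometric preduals of $\ell_1$, the loss is finite only when $p=2$ and $B$ is isomorphic to a Hilbert space. We also give a pointwise bound for inaccurate information, when the class and the data error are measured in separable UMD spaces.

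## Section 1. Introduction

Suppose that $K$ is a convex balanced set in a real linear space $X$, that $T$ is a compact Hausdorff space, and that $N:X\to C(T)$ is linear. We wish to reconstruct the function $Nx$. We know that $x\in K$, and we are given an element $y$ of a normed space $Y$ with $\|Ix-y\|\le\epsilon$, where $I:X\to Y$ is linear.

An estimator $A$ assigns to each $y$ a function $Ay$ on $T$. Its error at the point $t$ is

$$(1.1)\qquad E(A,t)=\sup\{|(Nx)(t)-(Ay)(t)| : x\in K,\ \|Ix-y\|\le\epsilon\}.$$

We compare this with

$$(1.2)\qquad E_0(t)=\sup\{|(Nx)(t)| : x\in K,\ \|Ix\|\le\epsilon\},$$

and write $E(A)$ and $E_0$ for the suprema over $t$. In (1.2) both $x$ and $-x$ are consistent with $y=0$, so $E(A,t)\ge E_0(t)$ for every $A$.

Micchelli [16, Theorem 2.1 and Remark 2.1] proved that for $\epsilon>0$, under a finiteness assumption, a linear estimator attains this bound at every $t$. The case of finitely many exact data goes back to Smolyak [18]. Micchelli's estimator is assembled one point at a time, and $Ay$ can be discontinuous even in Hilbert space (Example 2.1).

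A nonlinear estimator with continuous values is easy to find. Choose any $x\in K$ consistent with $y$ and return $Nx$. The error is at most $2E_0(t)$. So the question whether linear algorithms suffice arises again as soon as the estimate has to lie in $C(T)$.

To measure the loss, let $X$ be a Banach space with unit ball $K$, let $\epsilon=0$, and let $I$ be the quotient map onto $X/M$ for a closed subspace $M$. Define $\lambda(X)$ as the infimum of those $\gamma$ for which every such problem with $E_0<\infty$, whatever $M$, $T$ and $N$ may be, has a linear estimator $A:Y\to C(T)$ with

$$(1.3)\qquad E(A)\le\gamma E_0 .$$

The operators $N-AI$ are exactly the linear extensions of $N|_M$. Moreover $E(A)=\|N-AI\|$ and $E_0=\|N|_M\|$. Hence $\lambda(X)$ is also the best constant for extending $C(T)$-valued operators from subspaces of $X$. In particular, it does not increase on passing to a subspace.

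For compact operators the loss can be made arbitrarily small; see [12], and [5] for the consequences for algorithms. It is also known that $\lambda(c_0)=1$ [13] and that $\lambda(\ell_p)=1$ for $1<p<\infty$ (see [20]). Johnson and Zippin [8] showed that $\lambda(L_p)>1$ for $1<p<\infty$, $p\neq2$, and asked whether operators on subspaces of $L_p$ extend at all. Kalton [9] characterized the separable spaces with $\lambda=1$ and showed that superreflexivity does not ensure extension. The closest earlier result is in [10]: $C(T)$-valued operators extend from a copy of $\ell_p$ to a surrounding UMD space with an unconditional basis. Kalton remarked that the role of the UMD condition there was mysterious.

Our main result is the formula

$$\lambda(L_p([0,1];B))=\kappa_p(B),\qquad 1<p<\infty,\quad B\ne\{0\}\text{ separable},$$

where $\kappa_p(B)$ is the martingale constant defined in (2.1). It characterizes UMD spaces by an extension property, and it answers the question of Johnson and Zippin with the exact constant. We then treat inaccurate information. Finally we show that for nonseparable finite measures, and for preduals of $\ell_1$ as targets, only the Hilbertian case survives.

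## Section 2. Linear Estimators with Continuous Values

All spaces are real, $1<p<\infty$, $1/p+1/q=1$, and $\mathbb E$ denotes expectation. For a Banach space $B$, let $\kappa_p(B)$ be the least $\kappa\le\infty$ such that

$$(2.1)\qquad \Big\|\sum_k\theta_kd_k\Big\|_{L_p(B)}\le\kappa\,\Big\|\sum_kd_k\Big\|_{L_p(B)}$$

for all finite martingale difference sequences of simple $B$-valued functions and all constants $\theta_k\in\{0,1\}$. The first difference is arbitrary. Multiplication by an independent random sign shows that requiring it to have mean zero does not change $\kappa_p(B)$.

We use the following standard facts; see [7, Chapter 4] and [19, Proposition 3.1]. The constant $\kappa_p(B)$ is finite exactly when $B$ is a UMD space, and such spaces are reflexive. By duality and Fubini's theorem,

$$(2.2)\qquad \kappa_q(B^*)=\kappa_p(B)=\kappa_p(L_p([0,1];B)),\qquad \kappa_p(B_1\oplus_pB_2)=\max_i\kappa_p(B_i).$$

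### The exact constant

**Theorem 2.1.** *If $B\neq\{0\}$ is a separable Banach space, then*

$$\lambda(L_p([0,1];B))=\kappa_p(B),$$

*whether the right side is finite or not.*

**Proof of the lower bound.** Fix $\gamma<\kappa_p(B)$. For a function $z$ on $\mathbb Z_m^{2n}$, let $z_k$ be its average over the last $2n-k$ variables. We can find $m$, $n$ and $z:\mathbb Z_m^{2n}\to B$ such that, with $d_k=z_k-z_{k-1}$,

$$(2.3)\qquad z_0=0,\qquad \|z\|_p=1,\qquad \Big\|\sum_{j=1}^nd_{2j}\Big\|_p>\gamma .$$

Indeed, take a simple martingale of mean zero which violates (2.1) with the constant $\gamma$. Insert zero differences so that the coefficients read $0,1,\dots,0,1$. Realize the martingale on $[0,1)^{2n}$ with its $k$-th term depending on the first $k$ coordinates. Now average its last term over cubes of side $1/m$, with $m$ large, and normalize.

Choose $V:\mathbb Z_m^{2n}\to B^*$ with $\|V\|_q=1$ such that the numbers $c_j=\mathbb E\langle d_{2j},V\rangle$ have sum greater than $\gamma$.

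Let $T$ consist of all sequences

$$t=((\omega_1,k_1),\dots,(\omega_j,k_j)),\qquad 0\le j\le n,\quad \omega_i\in\mathbb Z_m,\quad k_i\in\mathbb N .$$

Write $t|i$ for the initial segment of length $i$, and $[\tau]$ for the set of sequences beginning with $\tau$. The indicators of the sets $[\tau]$ identify $T$ with a closed subset of $\{0,1\}^T$. In this topology $T$ is compact, the indicators are continuous, and

$$(2.4)\qquad (t,(\omega,k))\to t\quad\text{as }k\to\infty .$$

On $[0,1]$ take independent random variables $s_1,\dots,s_n$ and $u_\tau$, $\emptyset\ne\tau\in T$, all uniformly distributed in $\mathbb Z_m$. For $t$ of length $j$ put

$$\xi_t=(s_1+\omega_1,\ u_{t|1},\ \dots,\ s_j+\omega_j,\ u_{t|j}).$$

This vector is uniformly distributed in $\mathbb Z_m^{2j}$. Define $g_t=z_{2j}(\xi_t)$ and, when $j\ge1$, $e_t=d_{2j}(\xi_t)$. Let $M$ be the closed span of the $e_t$ in $L_p([0,1];B)$, and set

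$$(Nx)(t)=\mathbb E\langle x,V_{2j}(\xi_t)\rangle,\qquad x\in M .$$

Then $|(Nx)(t)|\le\|x\|$.

Let $\tau$ have length $i\ge1$. If $t\in[\tau]$, then $(Ne_\tau)(t)=c_i$. Otherwise $u_\tau$ does not occur in $\xi_t$, and integration in $u_\tau$ gives $(Ne_\tau)(t)=0$. Thus $Ne_\tau=c_i1_{[\tau]}$ is continuous, and $N$ maps $M$ into $C(T)$ with norm at most one.

Let $\tilde N$ be a bounded extension of $N$, and write $F_t(x)=(\tilde Nx)(t)$. Given $t$ of length $j-1<n$, put

$$y_\omega=d_{2j-1}(\xi_t,\ s_j+\omega),\qquad\omega\in\mathbb Z_m .$$

Since $d_{2j-1}$ has mean zero in its last variable, $\sum_\omega y_\omega=0$. Fix $\omega$ with $F_t(y_\omega)\ge0$. For $t'=(t,(\omega,k))$ we have $g_{t'}=g_t+y_\omega+e_{t'}$, and the first two terms do not depend on $k$. By (2.4),

$$\lim_{k\to\infty}F_{t'}(g_{t'})=F_t(g_t+y_\omega)+c_j\ge F_t(g_t)+c_j .$$

Start from $g_\emptyset=0$ and take $n$ such steps, each with $k$ sufficiently large. We reach a sequence $t$ of length $n$ with $F_t(g_t)>\gamma$. But $\|g_t\|=\|z\|_p=1$, so $\|\tilde N\|>\gamma$. ∎

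For the upper bound we need two known theorems. The first is a case of the minimax theorem used in [16]; see also [1, Chapter 6]. The second is due to Michael [17].

**Theorem A.** *Let $S$ be a nonempty closed convex subset of a reflexive space and $H$ a nonempty convex set. Let $\phi:S\times H\to\mathbb R$ be concave in its second variable. In its first variable let it be convex and weakly lower semicontinuous, with bounded sublevel sets. If $\inf_S\sup_H\phi<\infty$, then*

$$\min_S\sup_H\phi=\sup_H\inf_S\phi,$$

*and the minimum is attained.*

**Theorem B.** *Let $\Gamma$ assign to each point of a metric space a nonempty closed convex subset of a Banach space. Suppose that $\{f:\Gamma(f)\cap O\neq\emptyset\}$ is open whenever $O$ is open. Then there is a continuous map $\Phi$ with $\Phi(f)\in\Gamma(f)$ for all $f$.*

**Lemma 2.1.** *Let $M$ be a closed subspace of a separable Banach space $X$, and let $\kappa_p(X)<\gamma<\infty$. There is a weak\*-continuous map $\Phi$ from the unit ball of $M^*$ into $X^*$ such that*

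$$\Phi(f)|_M=f,\qquad \|\Phi(f)\|\le\gamma\|f\| .$$

The use of such maps for extending operators is due to Zippin (see [20]). The function $W$ below comes from Burkholder's method [3]; for the coefficients 0 and 1 see [4], [19]. Burkholder functions have also been used as potentials in sequential prediction [6].

**Proof.** The space $X$ is reflexive, so the weak and weak\* topologies on $X^*$ agree. Put $\kappa=\kappa_q(X^*)<\gamma$. For $a,v\in X^*$ define

$$W(a,v)=\sup\ \mathbb E\Big(\big\|a+\sum_k\theta_kd_k\big\|^q-\gamma^q\big\|v+\sum_kd_k\big\|^q\Big).$$

The supremum is over all finite simple $X^*$-valued martingale difference sequences with $\mathbb Ed_1=0$ and all $\theta_k\in\{0,1\}$. The zero sequence gives

$$(2.5)\qquad W(a,v)\ge\|a\|^q-\gamma^q\|v\|^q .$$

For any admissible sequence, $s=\|v+\sum d_k\|_q$ is at least $\|v\|$. Adjoin $v$ as a first difference, with coefficient 0 or 1, and apply (2.1). This gives

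$$(2.6)\qquad W(a,v)\le\sup_{s\ge\|v\|}\big[(\|a\|+\kappa s)^q-\gamma^qs^q\big],$$

$$(2.7)\qquad \max\{W(0,v),W(v,v)\}\le-(\gamma^q-\kappa^q)\|v\|^q .$$

Thus $W$ is bounded on bounded sets. Also $W(a,v)\to-\infty$ as $\|v\|\to\infty$, uniformly for bounded $a$.

As a supremum of convex functions, $W$ is convex in $a$. Furthermore,

$$(2.8)\qquad h\mapsto W(a+\theta h,v+h)\ \text{ is concave for }\theta=0\text{ and }\theta=1 .$$

To see this, let $h=\alpha h_1+(1-\alpha)h_2$. Take a first difference, with coefficient $\theta$, equal to $h_1-h$ with probability $\alpha$ and to $h_2-h$ otherwise. On each of these two events continue with an arbitrary admissible sequence. Run the two continuations at different times, so that the coefficients remain constants. Taking suprema proves (2.8).

A convex or concave function which is bounded on bounded sets is norm continuous. Hence $W$ is weakly lower semicontinuous in $a$, and the functions in (2.8) are weakly upper semicontinuous.

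For $f\in M^*$ let $H(f)\subset X^*$ be the set of all extensions of $f$, and put

$$\Gamma(f)=\{a\in H(f): W(a,v)\le0\ \text{ for all }v\in H(f)\}.$$

This set is closed and convex. By (2.5) and the Hahn–Banach theorem, its elements have norm at most $\gamma\|f\|$.

Call $a\in\Gamma(f)$ *strict* if $W(a,v)<0$ for every nonzero $v\in H(f)$. By (2.7), $\Gamma(0)=\{0\}$ and its element is strict. If $f\ne0$, Theorem A provides $\bar a\in H(f)$ with

$$\sup_{v\in H(f)}W(\bar a,v)\le\sup_{v\in H(f)}W(v,v)\le-(\gamma^q-\kappa^q)\|f\|^q<0 .$$

So $\Gamma(f)$ is never empty. Convex combinations with $\bar a$ show that its strict elements are norm dense in it.

Now let $f_n\to f$ weak\* in the unit ball of $M^*$. Let $a\in\Gamma(f)$ be strict, and let $U$ be a closed convex weak neighborhood of $a$. We claim that $\Gamma(f_n)$ meets $U$ for all large $n$.

If not, pass to a subsequence along which $\Gamma(f_n)\cap U=\emptyset$ and norm-preserving extensions $w_n$ of $f_n$ converge weakly to some $w\in H(f)$. For large $n$ the bounded sequence $a+w_n-w$ satisfies

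$$a+w_n-w\in S_n:=H(f_n)\cap U.$$

Apply Theorem A to $W$ on $S_n\times H(f_n)$. The minimum is positive, because it is attained and $S_n$ misses $\Gamma(f_n)$. Hence there is $v_n\in H(f_n)$ with

$$(2.9)\qquad W(b,v_n)>0\quad\text{for all }b\in S_n .$$

Taking $b=a+w_n-w$ and using (2.6), we see that $(v_n)$ is bounded. Along a further subsequence, $v_n=v+h_n$ with $v\in H(f)$ and $h_n\to0$ weakly. Then $a+h_n\in S_n$ for large $n$, and (2.9) gives

$$W(a+h_n,v+h_n)>0 .$$

Weak upper semicontinuity in (2.8) yields $W(a,v)\ge0$. Since $a$ is strict, $v=0$. Consequently $f=0$ and $a=0$. But then $W(h_n,h_n)>0$, contrary to (2.7). This proves the claim.

Finally, let $(x_i)$ be dense in the unit ball of $X$. The map $a\mapsto(2^{-i}a(x_i))_i$ is an affine homeomorphism from the ball of radius $\gamma$ in $X^*$, with its weak topology, onto a compact subset of $\ell_2$. After this identification, the claim and the density of strict elements show that $\Gamma$ satisfies the hypothesis of Theorem B. Any continuous selection has the required properties. ∎

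**Proof of the upper bound in Theorem 2.1.** Let $\kappa_p(B)<\gamma<\infty$. By (2.2), Lemma 2.1 applies to $X=L_p([0,1];B)$. If $N:M\to C(T)$ has norm at most one, the functionals $f_t(x)=(Nx)(t)$ depend weak\*-continuously on $t$. Then $(\tilde Nx)(t)=\Phi(f_t)(x)$ defines an extension into $C(T)$ of norm at most $\gamma$. ∎

**Remark 2.1.** The constant is unchanged if only $T=[0,1]$ is allowed. The countable compact space in the lower bound embeds in $[0,1]$, and piecewise linear interpolation extends its continuous functions with norm one.

**Remark 2.2.** If $B$ is not a UMD space, there is a single problem with $E_0\le1$ for which every linear estimator with continuous values has infinite error. Take the $\ell_p$-sum of the examples for $\gamma=1,2,\dots$, and the one-point compactification of the disjoint union of their spaces $T$. A nonlinear estimator has error at most 2. This occurs for some uniformly convex $B$, since such spaces need not be UMD (see [2]).

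### Inaccurate information

Lemma 2.1 controls each functional by its own norm. This gives a continuous counterpart of [16, Remark 2.1] which is nearly optimal at all points at once.

**Theorem 2.2.** *Let $K=\{x\in X:\|Dx\|\le1\}$, where $D:X\to Z$ is linear. Suppose that $Y$ and $Z$ are separable Banach spaces with $\max\{\kappa_p(Y),\kappa_p(Z)\}<\gamma<\infty$. If $\epsilon>0$ and $E_0<\infty$, there is a bounded linear estimator $A:Y\to C(T)$ such that*

$$E(A,t)\le2^{1/p}\gamma\,E_0(t)\qquad\text{for every }t\in T .$$

**Proof.** Define $J:X\to Z\oplus_pY$ by $Jx=(Dx,\epsilon^{-1}Ix)$. By homogeneity,

$$|(Nx)(t)|\le E_0(t)\|Jx\|.$$

Hence $Jx\mapsto(Nx)(t)$ defines a functional of norm at most $E_0(t)$ on the closure of $JX$. These functionals are uniformly bounded and depend weak\*-continuously on $t$.

By (2.2) and Lemma 2.1, applied after scaling, they have weak\*-continuous extensions $(P_t,L_t)\in Z^*\oplus_qY^*$ of norm at most $\gamma E_0(t)$. Put $(Ay)(t)=\epsilon^{-1}L_ty$. Then

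$$(Nx)(t)-(Ay)(t)=P_tDx+\epsilon^{-1}L_t(Ix-y),$$

and therefore $E(A,t)\le\|P_t\|+\|L_t\|\le2^{1/p}\gamma E_0(t)$. ∎

**Remark 2.3.** The lower bound persists for small positive $\epsilon$. Let $B$ be a separable UMD space, and take the example constructed above for a number $\gamma<\kappa_p(B)$. Extend $N$ boundedly to $X=Z=L_p([0,1];B)$, let $D$ be the identity, and let $Y=X/M$. By duality, $\kappa_p(Y)\le\kappa_p(B)$. Then

$$E_0\le1+\epsilon+\epsilon\|N\|,$$

while $E(A)\ge\|N-AI\|>\gamma$ for every linear $A:Y\to C(T)$. Thus the constant in Theorem 2.2 is sharp up to the factor $2^{1/p}$. We do not determine its exact value.

### Nonseparable measures

A finite measure $\mu$ is called nonseparable if $L_1(\mu)$ is nonseparable. For these measures the question of Johnson and Zippin has the opposite answer.

**Theorem 2.3.** *Let $\mu$ be a nonseparable finite measure and $B\ne\{0\}$ a Banach space. Then $\lambda(L_p(\mu;B))<\infty$ if and only if $p=2$ and $B$ is isomorphic to a Hilbert space.*

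**Proof.** The closed subspaces of a space isomorphic to a Hilbert space are uniformly complemented, so the condition is sufficient.

Conversely, suppose that $\lambda(L_p(\mu;B))<\gamma<\infty$. For $b_1,\dots,b_k\in B$ and independent random signs $r_i$, put

$$\rho=\Big\|\sum_ir_ib_i\Big\|_p,\qquad \sigma=\Big(\sum_i\|b_i\|^p\Big)^{1/p}.$$

We shall prove that

$$(2.10)\qquad \max\{\rho,\sigma\}\le2\gamma\min\{\rho,\sigma\}.$$

With all $b_i$ equal and $k\to\infty$, Khintchine's inequality then forces $p=2$. Kwapień's theorem [11] states that uniform equivalence of $\rho$ and $\sigma$ for $p=2$ makes $B$ isomorphic to a Hilbert space.

By Maharam's theorem [15], some set of positive measure carries uncountably many independent random signs for the normalized restriction of $\mu$. Hence $L_p(\mu;B)$ contains isometrically the $\ell_p$-sum $X_1$ of $2^k$ copies of $L_p(\{-1,1\}^\Delta;B)$, where $|\Delta|=\aleph_1$. Index these copies by the vertices of the cube $\{0,1\}^k$, and denote the coordinate signs by $r_\alpha$.

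Partition $\Delta$ into uncountable sets $\Delta_e$, one for each edge $e$ of the cube. Suppose that $e$ has direction $i$ and endpoints $v,w$, and that $\alpha\in\Delta_e$. Let $x_{\alpha,v}$ be the function $r_\alpha b_i$ placed in the summand $v$, and put

$$x_\alpha=x_{\alpha,v}+x_{\alpha,w}.$$

Let $M$ be the closed span of the $x_\alpha$.

Call $S\subset\Delta$ a *star with center $v$* if it has at most one element in $\Delta_e$ for each edge $e$ at $v$, and no other elements. The stars form a closed subset $T$ of $\{0,1\}^\Delta$. Given numbers $c_1,\dots,c_k$, set

$$(2.11)\qquad (Nx_\alpha)(S)=\begin{cases}c_i,&\alpha\in S,\\0,&\alpha\notin S,\end{cases}$$

where $i$ is the direction belonging to $\alpha$. These functions of $S$ are continuous. We make two choices of the $c_i$ for which (2.11) defines an operator $N:M\to C(T)$ of norm at most one.

*First choice.* Take $V:\{-1,1\}^k\to B^*$ with $\|V\|_q=1$ such that the numbers $c_i=\mathbb E\langle r_ib_i,V\rangle$ have sum $\rho$. Given a star $S$, average $V$ over the directions absent from $S$. Substitute the $r_\alpha$, $\alpha\in S$, for the remaining variables, and place the result at the center. This functional on $X_1$ has norm at most one and takes the values (2.11).

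*Second choice.* Take $b_i^*\in B^*$ with $\sum\|b_i^*\|^q=1$ such that the numbers $c_i=\langle b_i,b_i^*\rangle$ have sum $\sigma$. For each $\alpha\in S$, place $r_\alpha b_i^*$ at the endpoint of its edge other than the center. These endpoints are distinct. Again we obtain a functional of norm at most one with the values (2.11).

In either case extend $N$ to $X_1$ with norm at most $\gamma$, and let $F_S$ be the resulting functional at $S$. Put $a(\alpha,v)=F_{\{\alpha\}}(x_{\alpha,v})$. Then

$$(2.12)\qquad a(\alpha,v)+a(\alpha,w)=c_i .$$

Fix $\delta>0$. By continuity at $\{\alpha\}$, there is a finite set $C_\alpha\subset\Delta\setminus\{\alpha\}$ such that, for both endpoints $v$,

$$(2.13)\qquad |F_S(x_{\alpha,v})-a(\alpha,v)|<\delta\quad\text{whenever }\alpha\in S,\ S\cap C_\alpha=\emptyset .$$

We can choose $\alpha_e\in\Delta_e$ for all edges so that $\alpha_e\notin C_{\alpha_{e'}}$ for all $e,e'$. Indeed, uncountability gives an integer $l$ such that every $\Delta_e$ has infinitely many elements with $|C_\alpha|\le l$. Select the $\alpha_e$ independently, each uniformly among $R$ such elements. The probability of failure is at most $(k2^{k-1})^2l/R$, which is less than one for large $R$.

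For a vertex $v$ let $S_v=\{\alpha_e:v\in e\}$, and define

$$y_v=\sum_{e=\{v,w\}}x_{\alpha_e,v},\qquad y_v'=\sum_{e=\{v,w\}}x_{\alpha_e,w}.$$

Then $\|y_v\|=\rho$ and $\|y'_v\|=\sigma$. By (2.12) and (2.13), the averages over $v$ of $F_{S_v}(y_v)$ and of $F_{S_v}(y_v')$ are both within $k\delta$ of $\frac12\sum c_i$. Letting $\delta\to0$, we obtain

$$\tfrac12\sum_ic_i\le\gamma\min\{\rho,\sigma\}.$$

The two choices of the $c_i$ now give (2.10). ∎

### Estimates in a predual of $\ell_1$

Compact operators into a space whose dual is an $L_1$-space extend with almost the same norm [12]. For compact problems such targets are therefore as good as $C(T)$. We show that for general problems they can be as bad as any Banach space.

Define $\lambda'(X)$ in the same way as $\lambda(X)$, with $C(T)$ replaced by an arbitrary Banach space whose dual is isometric to $\ell_1$. Let $\pi(X)$ be the infimum of those $\gamma$ for which every closed subspace of $X$ is the range of a projection of norm at most $\gamma$. This is the corresponding constant for unrestricted targets.

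**Theorem 2.4.** *Let $B\ne\{0\}$ be a Banach space, and let $X$ be $\ell_p(B)$ or $L_p([0,1];B)$. Then $\lambda'(X)=\pi(X)$. This constant is finite if and only if $p=2$ and $B$ is isomorphic to a Hilbert space.*

**Proof.** Clearly $\lambda'(X)\le\pi(X)$. Let $\lambda'(X)<\gamma<\infty$, and let $M_0\subset X_0\subset X$ be finite dimensional. We first show that there is a projection of $X_0$ onto $M_0$ of norm at most $\gamma$.

Suppose not. For some $0<\delta<1$, all such projections then have norm greater than $\gamma/(1-\delta)$. Choose a finite symmetric subset $\mathcal F$ of the unit ball of $M_0^*$ whose convex hull contains the ball of radius $1-\delta$. The probability vectors $c$ on $\mathcal F$ with $\sum c_ff=0$ form a polytope. Let $\mathcal R$ be its set of vertices.

There is $\eta>0$ such that

$$(2.14)\qquad \max_{c\in\mathcal R}\Big\|\sum_fc_f\psi_f\Big\|\ge\eta$$

whenever each $\psi_f\in X_0^*$ extends $f$ and has norm at most $\gamma$. Otherwise compactness would give a family for which all these sums vanish. That family would satisfy $\psi_{-f}=-\psi_f$, and hence every linear relation among the elements of $\mathcal F$. It would define a linear extension map $M_0^*\to X_0^*$ of norm at most $\gamma/(1-\delta)$. The adjoint would be a projection of the kind we have excluded.

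Fix $n$ and consider sequences

$$s=((k_1,c^1),\dots,(k_j,c^j)),\qquad 0\le j\le n,\quad k_i\in\mathbb N,\quad c^i\in\mathcal R .$$

Let $\Lambda$ be the set of triples $(s,k,f)$ with $s$ of length less than $n$, $k\in\mathbb N$ and $f\in\mathcal F$. For $z\in\ell_\infty(\Lambda)$ put

$$\bar z(\emptyset)=0,\qquad \bar z(s,(k,c))=\sum_fc_f\,z(s,k,f),$$

$$(Qz)(s,k,f)=z(s,k,f)-\bar z(s).$$

The operator $Q$ is invertible on $\ell_\infty(\Lambda)$, since it differs from the identity by a bounded nilpotent operator. Let $G=Q^{-1}(c_0(\Lambda))$, with the supremum norm.

The dual of $G$ is isometric to $\ell_1$. To check this, prescribe values on a finite subset of $\Lambda$ and define $z(s,k,f)=\bar z(s)$ elsewhere, by induction on the length of $s$. The result lies in $G$ and has the same supremum as the prescribed values. Thus the point evaluations span an isometric copy of $\ell_1(\Lambda)$. Their span contains the functionals $z\mapsto(Qz)(s,k,f)$, so it is dense in $G^*$.

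Since $X$ is isometric to $\ell_p(X)$, it contains the $\ell_p$-sum $X_1$ of copies $X_{s,k}$ of $X_0$, where $s$ has length less than $n$ and $k\in\mathbb N$. Let $M$ be the corresponding sum of copies of $M_0$, and put

$$(Nx)(s,k,f)=f(x_{s,k}),\qquad x\in M .$$

Then $Nx\in c_0(\Lambda)$ and $\overline{Nx}=0$. Hence $N$ maps $M$ into $G$ with norm at most one. Let $\tilde N:X_1\to G$ be an extension of norm at most $\gamma$, and put $F_s(x)=\overline{\tilde Nx}(s)$. These functionals have norm at most $\gamma$ and two further properties.

i) For each $c\in\mathcal R$, $F_{(s,(k,c))}\to F_s$ weak\* as $k\to\infty$. This follows from the definition of $G$.

ii) For each $k$ there is $c\in\mathcal R$ such that $F_{(s,(k,c))}$ has norm at least $\eta$ on $X_{s,k}$. This is (2.14), applied to the functionals $x\mapsto(\tilde Nx)(s,k,f)$ on $X_{s,k}$.

On a finite dimensional summand, the convergence in i) is convergence in norm. By induction we therefore find, for each $j\le n$, a sequence $s$ of length $j$ such that $F_s$ has norm greater than $\eta/2$ on $j$ different summands. It follows that $\gamma\ge n^{1/q}\eta/2$, which is false for large $n$. So the required projection exists.

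Letting $X_0$ increase and using compactness, we obtain a projection of $X$ onto each finite dimensional $M_0$ with norm at most $\gamma$. Lindenstrauss and Tzafriri [14] proved that a space with this property is isomorphic to a Hilbert space. In particular $X$ is reflexive.

Now let $M_0$ increase through the finite dimensional subspaces of a given closed subspace. A weak operator cluster point of the projections is a projection onto that subspace. Thus $\pi(X)\le\gamma$, and $\lambda'(X)=\pi(X)$. Finally, $X$ is isomorphic to a Hilbert space exactly when $p=2$ and $B$ is. ∎

In particular, for $p\ne2$ we have $\lambda'(\ell_p)=\infty$, although $\lambda(\ell_p)=1$.

### Examples

**Example 2.1.** We return to the Hilbert space setting of [16, Example 2.3]. Let $X=Y=\ell_2$, with basis $e_0,e_1,\dots$, let $K$ be the unit ball, and let $\epsilon=1$. Put $Ie_0=2e_0$ and $Ie_k=e_k/2$ for $k\ge1$. On $T=\{1,2,\dots,\infty\}$ define

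$$(Nx)(t)=\langle n_t,x\rangle,\qquad n_k=e_0+3e_k,\quad n_\infty=e_0 .$$

The linear estimator $y\mapsto\langle l,y\rangle$ has error $\|n_t-Il\|+\|l\|$ at $t$. For $t=\infty$ the only minimizer is $l=e_0/2$. For finite $k$ we have $\|In_k\|=5/2<\sqrt{10}=\|n_k\|$, and

$$\|n_k-Il\|+\|l\|\ge\|n_k\|+\Big(1-\frac{\|In_k\|}{\|n_k\|}\Big)\|l\| .$$

So the only minimizer is $l=0$.

The unique pointwise optimal linear estimator thus returns 0 at every finite $k$ and $y_0/2$ at infinity. It is discontinuous whenever $y_0\neq0$. Since $\kappa_2(\ell_2)=1$, Theorem 2.2 restores continuity at the cost of any factor greater than $\sqrt2$.

**Example 2.2.** For $B=\mathbb R$ the constant in (2.1) was determined by Choi [4]. His result and Theorem 2.1 give

$$\lambda(L_p[0,1])=\lambda(L_q[0,1])=\frac p2+\frac12\log\frac{1+e^{-2}}2+O\Big(\frac1p\Big),\qquad p\to\infty .$$

Some nonlinear estimator always has error at most $2E_0$. Hence the largest factor by which nonlinear estimators with continuous values can improve on linear ones, for exact information on the unit ball of $L_p[0,1]$, lies between $\kappa_p(\mathbb R)/2$ and $\kappa_p(\mathbb R)$.

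**Example 2.3.** Theorem 2.1 has a dual form concerning best approximation. Let $G$ be a closed subspace of $L_q[0,1]$ and let $\gamma>\kappa_q(\mathbb R)$. Apply Lemma 2.1 to the annihilator $M\subset L_p$ of $G$, and put $Pz=z-\Phi(z|_M)$. Then $P$ is a weak-to-weak continuous map from the unit ball of $L_q$ into $G$, and

$$(2.15)\qquad \|z-Pz\|\le\gamma\,\operatorname{dist}(z,G).$$

No constant smaller than $\kappa_q(\mathbb R)$ works for all $G$. Indeed, suppose that such a map $P$ exists, and let $N:M\to C(T)$ have norm one. Lemma 2.1 gives weakly continuous extensions $F_t$ of its point functionals, with norms bounded by some $R$. The functionals $F_t-RP(F_t/R)$ are again weakly continuous extensions, and by (2.15) their norms are at most $\gamma$. If this can be done for all $G$, Theorem 2.1 gives $\gamma\ge\kappa_p(\mathbb R)=\kappa_q(\mathbb R)$.
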